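\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{^{\sf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\Pt}{\widetilde{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}
\title{Decentralized Optimization with Relay Communication:\\ Exact Conditions for Convergence}
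\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In relay communication, a baton performs a random walk on a network and only its holder computes. Primal--dual relay methods are often designed as randomized block-coordinate iterations, although the theory of these iterations assumes independent activations. We determine what remains true for a walk. First, independence is necessary for the general theory: under every other finite-state activation rule and for all constant relaxation parameters, the block-coordinate iteration of some linear contraction diverges almost surely. The relay algorithm DP-RECAL can itself diverge under a simple random walk. Second, consensus ADMM run along a walk admits a constant relaxation parameter that works for all convex problems if and only if the walk is reversible. It solves all monotone inclusions if and only if, in addition, an explicit balance condition on commute times holds. Third, an edge-based relay method converges under every irreducible walk on an undirected graph, with nonsmooth local terms, a baton of one vector, and uncoordinated network-independent stepsizes. Each convergence result comes with an $\mathcal{O}(1/k)$ bound on the best mean squared residual and a linear rate under metric subregularity.
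\end{abstract}

\section{Introduction}
Decentralized optimization allows a network of agents to minimize a sum of private losses by exchanging messages with neighbors. In most methods all agents transmit in every iteration. Relay methods, also called token or random-walk methods, instead pass a single baton along the edges, so that an iteration costs one local computation and one message. Wang, Guo, Yang and Shi \cite{Wang} proposed this mechanism as a way to reduce the number of times an agent exposes its data. They sought a primal--dual relay method that converges on general convex problems with constant stepsizes which each agent chooses alone, without knowing the network.

The natural tool is the randomized block-coordinate principle: a relaxed nonexpansive iteration still converges if only one independently chosen block is updated at a time \cite{CP,BHI}. It underlies many asynchronous primal--dual methods \cite{LFP,Bastianello}, including private ADMM with a baton that jumps uniformly on a complete graph \cite{CBB}. The analysis of DP-RECAL in \cite{Wang} applies this principle to a random walk. In doing so it replaces the conditional law of the next agent by the stationary law, which is correct only for independent activations.

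Other analyses respect the dependence but restrict the problem or the stepsize. Markov incremental subgradient methods \cite{Johansson} need vanishing stepsizes to converge exactly. Walkman \cite{Mao}, random-walk ADMM \cite{Shah}, Markov coordinate descent \cite{Sun}, variance-reduced methods \cite{Hendrikx,Even,Zhu} and the delay-tolerant method of \cite{MIM} assume smooth losses. For cyclic updates of a nonexpansive map, \cite{CWY} uses vanishing stepsizes or a strong monotonicity condition. Projective splitting \cite{CE} handles general monotone operators, but its steps are computed from global quantities and each operator must be processed within every window of a fixed length. On the negative side, cyclic three-block ADMM can diverge \cite{CHYY}. To our knowledge, it has remained open which walks allow a splitting method to update at every hop with a constant, problem-independent stepsize.

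In this paper we answer this question for the general principle and for two standard splittings.
\begin{itemize}
\item The block-coordinate principle fails for \emph{every} finite-state activation rule that is not independent (Theorem~\ref{thm:rigid}). The gap matters in \cite{Wang}, whose convergence theorem has a counterexample (Theorem~\ref{thm:recal}).
\item For consensus ADMM on convex problems, the exact requirement is \emph{reversibility} of the walk (Theorem~\ref{thm:convex}). For monotone inclusions it is reversibility together with a balance condition on commute times (Theorem~\ref{thm:mono}).
\item If the dual variables are placed on the edges, no condition on the walk is needed (Theorem~\ref{thm:edge}). This gives a method with the convergence properties sought in \cite{Wang}, for a larger class of problems.
\end{itemize}
The positive results for consensus ADMM rest on an exact identity for the electrical energy needed to route the agents' states to the baton. The negative results compute the drift of a slow mode and then use the subharmonicity of Lyapunov exponents, an idea of Herman \cite{Herman}, to obtain almost sure divergence.

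\emph{Organization:} Section~\ref{sec:model} gives the model and the limits of the block-coordinate principle. Section~\ref{sec:alg} presents the algorithms and the main results. Sections~\ref{sec:conv} and~\ref{sec:div} prove convergence and divergence. Section~\ref{sec:priv} adds privacy noise, and Section~\ref{sec:end} concludes. The remaining proofs are in the appendices.

\emph{Notations:} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $e_i$ is a coordinate vector, $\one$ is the all-ones vector, and $1\{\cdot\}$ is an indicator. We identify $\CC^N$ with $\RR^{2N}$ and write $\ii$ for the imaginary unit. The conjugate transpose and pseudoinverse of $B$ are $B^*$ and $B^\dagger$. A map $r$ with zero set $\sZ$ is metrically subregular at $z^\star\in\sZ$ if $\dist(z,\sZ)\le C\|r(z)\|$ for some $C$ and all $z$ near $z^\star$.

\section{Problem formulation}\label{sec:model}
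\subsection{Optimization model}
The agents $\sV=\{1,\dots,n\}$, $n\ge2$, seek $x\in\RR^q$ such that
\begin{equation}\label{eq:prob}
0\in\sum_{i=1}^nA_i(x),
\end{equation}
where only agent $i$ knows $A_i$.
\begin{ass}\label{ass:1}
Each $A_i$ is maximally monotone, and \eqref{eq:prob} has a solution.
\end{ass}
All problems below satisfy this assumption, and their dimension $q$ is arbitrary. We call the problem \emph{convex} if $A_i=\partial f_i$ for proper closed convex functions $f_i$. Its solutions then minimize $\sum_if_i$. Nonsmooth losses and private constraints are allowed.

\subsection{Communication model}
The holder $i_k$ of the baton follows an irreducible Markov chain on $\sV$ with transition matrix $P$ and stationary law $\pi$. The reversed chain has matrix $\Pt_{ij}=\pi_jP_{ji}/\pi_i$, and $P$ is \emph{reversible} if $\Pt=P$. The simple random walk on a connected undirected graph is reversible. We write $R_{ij}$ for the commute time, the expected number of hops needed to go from $i$ to $j$ and back, with $R_{ii}=0$.

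More generally, a \emph{finite-state rule} is a sequence $i_k=\iota(s_k)$, where $(s_k)$ is an irreducible chain on a finite set and $\iota$ maps this set onto $\sV$. Examples are random walks, walks with bounded memory, cyclic orders and random reshuffling. The rule is \emph{independent} if $(i_k)$ is i.i.d.\ when $(s_k)$ is stationary.

Each iteration below has a state $z^k$ and a residual map $r$, whose zeros encode the solutions.
\begin{defn}\label{def:conv}
An iteration \emph{converges} if, from every initial point and every initial state of the chain, $z^k$ tends almost surely to a zero of $r$. It \emph{diverges} if, from Lebesgue-almost every initial point and every initial state of the chain, $\lim_k k^{-1}\log\|z^k\|>0$ almost surely.
\end{defn}

\subsection{The block-coordinate principle}
Let $T$ be a nonexpansive map with a fixed point on a product of $n$ Euclidean spaces, and let $E_i$ be the projection onto block $i$. Consider
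\begin{equation}\label{eq:bc}
z^{k+1}=z^k+\theta_{i_k}E_{i_k}r(z^k),\qquad r(z)=Tz-z.
\end{equation}
For an independent rule and $\theta_i\equiv\theta\in(0,1)$, this iteration converges \cite{CP,BHI}. No other finite-state rule has this property.
\begin{thm}\label{thm:rigid}
For every finite-state rule that is not independent and all $\theta_1,\dots,\theta_n\in(0,1]$, there is a linear map $T$ with $\|T\|<1$ for which \eqref{eq:bc} diverges.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:rigid}.
\end{IEEEproof}
Thus nonexpansiveness alone cannot justify a relay method, however fast the walk mixes and however small the constant relaxation is. A particular method could still converge for other reasons. For DP-RECAL this is not so in general.
\begin{thm}\label{thm:recal}
There are a connected graph, scalar losses $f_i(x)=tx^2/2$ with $t>0$, stepsizes $\alpha_i\in(0,2/(t+1))$, and an initialization with zero multipliers for which the iterates of DP-RECAL \cite[Algorithm~1]{Wang} under the simple random walk are unbounded with positive probability. This holds with or without privacy noise. In particular, \cite[Theorem~2]{Wang} does not hold as stated.
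\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:recal}.
\end{IEEEproof}

\section{Relay algorithms}\label{sec:alg}
\subsection{Relay ADMM}
Fix stepsizes $\gamma_i>0$, a relaxation parameter $\theta\in(0,1]$ and offsets $\omega_i\ge0$. Put $\rho_i=\gamma_i^{-1}/\sum_j\gamma_j^{-1}$. Agent $i$ stores $z_i\in\RR^q$, and the baton carries $x=\sum_j\rho_jz_j$. Let $y_i(z)$ be the unique solution of
\begin{equation}\label{eq:res}
(x-z_i)-(1+\omega_i)(y_i-x)\in\gamma_iA_i(y_i),
\end{equation}
which takes one resolvent evaluation, and put $r_i(z)=y_i(z)-x$. The holder $i=i_k$ performs
\begin{equation}\label{eq:admm}
z_i\leftarrow z_i+\theta r_i(z),\qquad x\leftarrow x+\theta\rho_ir_i(z)
\end{equation}
and passes $x$ on. For $\omega=0$ this is the block-coordinate form of Douglas--Rachford splitting, or ADMM, for the consensus problem \cite{EB,CBB}.

The equation $r(z)=0$ says that $(x-z_i)/\gamma_i\in A_i(x)$ for all $i$. These vectors sum to zero, so $x$ solves \eqref{eq:prob}. Conversely, vectors $a_i\in A_i(x)$ with zero sum give the zero $z_i=x-\gamma_ia_i$. Since resolvents are nonexpansive, $r$ is $4\sqrt n$-Lipschitz.

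\begin{thm}[Convex problems]\label{thm:convex}
Fix $P$ and the stepsizes.
\begin{enumerate}
\item[(a)] If $P$ is reversible, there is $\theta_0>0$, depending only on $P$ and $\rho$, such that relay ADMM with $\omega=0$ and $\theta\le\theta_0$ converges on every convex problem.
\item[(b)] If $P$ is not reversible, then for every $\theta\in(0,1]$ and all offsets, relay ADMM diverges on some convex problem in $\RR^4$ with strongly convex $f_i$.
\end{enumerate}
\end{thm}

Call the parameters \emph{balanced} if
\begin{equation}\label{eq:bal}
\ell_i:=\sum_j\rho_jR_{ij}+\frac{2\rho_i-1+\omega_i/\theta}{\pi_i}
\end{equation}
does not depend on $i$.

\begin{thm}[Monotone inclusions]\label{thm:mono}
For any $\theta\in(0,1]$, stepsizes and offsets, relay ADMM converges on every problem \eqref{eq:prob} if and only if $P$ is reversible and the parameters are balanced.
\end{thm}

\subsection{Edge relay}
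Let $(\sV,\mathcal E)$ be a connected undirected graph without loops, and let $P_{ij}>0$ exactly when $j$ belongs to the neighborhood $\mathcal N_i$ of $i$. Suppose that $A_i=\nabla f_i+C_i$, where $f_i$ is convex and $L_i$-smooth and $C_i$ is maximally monotone. Either term may vanish. Fix stepsizes $\alpha_i>0$ and edge weights $w_{ij}=w_{ji}>0$, for instance $w_{ij}=1$.

Agent $i$ stores $y_i$ and one vector $z_{li}$ for each $l\in\mathcal N_i$. When it holds the baton, it computes the unique $\hat y_i$ with
\begin{equation}\label{eq:edge1}
\sum_{l\in\mathcal N_i}w_{il}(z_{li}-\hat y_i)+\frac{y_i-\hat y_i}{\alpha_i}-\nabla f_i(y_i)\in C_i(\hat y_i).
\end{equation}
This takes one gradient and one resolvent. It sets $y_i\leftarrow\hat y_i$, draws the next holder $j$ from $P$, and sends the baton $o_j=2\hat y_i-z_{ji}$. On receipt, agent $j$ sets
\begin{equation}\label{eq:edge2}
z_{ij}\leftarrow(z_{ij}+o_j)/2.
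\end{equation}
These are the edge variables of PDMM \cite{ZH} and of relaxed decentralized ADMM, which was analyzed under independent activation in \cite{Bastianello}.

Write $z$ for the whole state and $r_i(z)=\big(\hat y_i-y_i,\,(o_l-z_{il})_{l\in\mathcal N_i}\big)$. This map is Lipschitz. At a zero of $r$ we have $z_{il}+z_{li}=2y_i=2y_l$ on each edge. Hence all $y_i$ equal some $x$, the flow $w_{il}(z_{li}-x)$ is antisymmetric, and summing \eqref{eq:edge1} shows that $x$ solves \eqref{eq:prob}. Conversely, vectors $a_i\in A_i(x)$ with zero sum are the divergence of a flow on the connected graph, so zeros exist.

\begin{thm}[Arbitrary walks]\label{thm:edge}
If $\alpha_iL_i<2$ for every $i$, then edge relay converges, for every such $P$ and all edge weights.
\end{thm}

\subsection{Discussion}
Table~\ref{tab} collects the conditions. All three convergence statements also carry the rates of Lemma~\ref{lem:conv} below.
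\begin{table}[h]
\centering
\renewcommand\arraystretch{1.3}
\caption{Exact conditions for convergence with constant parameters}\label{tab}
\begin{tabular}{lll}
\hline
Iteration & Problems & Condition\\
\hline
Block-coordinate, some $\theta$ & all nonexpansive maps with a fixed point & independent activation\\
Relay ADMM, $\omega=0$, some $\theta$ & all convex problems & reversible walk\\
Relay ADMM, any given $\theta$ & all monotone inclusions & reversible walk, balanced parameters\\
Edge relay, $\alpha_iL_i<2$ & all monotone inclusions & none\\
\hline
\end{tabular}
\end{table}

\textbf{Example 1 (Ring).} For the simple random walk on a vertex-transitive graph, equal stepsizes and $\omega=0$ are balanced by symmetry. On a ring with $n\ge3$, plain relay ADMM with $\theta=1$ therefore solves every monotone inclusion, whatever the common stepsize. If the baton has any bias toward one direction, or tours the ring deterministically, then every $\theta$ fails on some convex problem.

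\textbf{Example 2 (General graph).} Increasing $\omega_i$ raises $\ell_i$ and leaves the other $\ell_j$ unchanged. Every reversible walk can thus be balanced, for any stepsizes and any $\theta\in(0,1]$.

Balancing requires commute times, and $\theta_0$ in Theorem~\ref{thm:convex} depends on the walk. Edge relay needs no such knowledge, but it stores one vector per neighbor. Our divergent examples are ill-conditioned, so they do not conflict with results in which the stepsize depends on a strong convexity constant.

\section{Convergence analysis}\label{sec:conv}
Our Lyapunov functions depend on the position of the baton as well as on the state. We first show that such a function suffices, and then construct one for each algorithm.

\subsection{A convergence criterion}
Let $\EE_k$ denote expectation given the history up to $(z^k,i_k)$.
\begin{lem}\label{lem:conv}
For all $c,\Lambda>0$ and every irreducible $P$ there is $\vartheta>0$ with the following property. Let $r=(r_1,\dots,r_n)$ be $\Lambda$-Lipschitz with zero set $\sZ\ne\emptyset$. Let $z^{k+1}$ be a function of $(z^k,i_k,i_{k+1})$ with $\|z^{k+1}-z^k\|\le\|r_{i_k}(z^k)\|$. Suppose that for some $C$ and every $z^\star\in\sZ$ there is a function $V$ with
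\begin{gather}
c\|z-z^\star\|^2\le V(z,i)\le C\|z-z^\star\|^2,\label{eq:V1}\\
\EE_kV(z^{k+1},i_{k+1})\le V(z^k,i_k)-c\|r_{i_k}(z^k)\|^2+\vartheta\|r(z^k)\|^2.\label{eq:V2}
\end{gather}
Then the following hold.
\begin{enumerate}
\item[(i)] $z^k$ converges almost surely to some $z^\infty\in\sZ$.
\item[(ii)] $\sum_k\EE\|r(z^k)\|^2\le C'\dist^2(z^0,\sZ)$, where $C'$ depends only on $c,C,\Lambda,P$. In particular, $\min_{j<k}\EE\|r(z^j)\|^2=\mathcal O(1/k)$.
\item[(iii)] Almost surely, if $r$ is metrically subregular at $z^\infty$, the convergence is R-linear.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

\subsection{An energy identity for reversible walks}
Fix a zero $z^\star$ of the residual of relay ADMM, with weighted average $x^\star$. Replacing $A_i$ by $y\mapsto A_i(x^\star+y)-(x^\star-z_i^\star)/\gamma_i$ translates the iteration by $z^\star$. We may therefore assume that $z^\star=0$ and $0\in A_i(0)$. In the convex case we may also assume $f_i\ge f_i(0)=0$.

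Let $P$ be reversible, so that $\sL=\diag(\pi)(I-P)$ is the Laplacian of a connected weighted graph. For $b=(b_1,\dots,b_n)$ with $b_j\in\RR^q$ and $\sum_jb_j=0$, the electrical energy is
\[
\sD(b)=\sum_{j,l}\sL^\dagger_{jl}\ip{b_j}{b_l}.
\]
The commute time identity \cite{LP} states that $R_{ij}=(e_i-e_j)\tr\sL^\dagger(e_i-e_j)$. Put $m_j=\rho_jz_j$, so that $x=\sum_jm_j$. For a constant $\bar\ell$, define $h_i=\bar\ell-\sum_j\rho_jR_{ij}$ and
\begin{equation}\label{eq:W}
W(z,i)=\frac12\sD(m-e_i\otimes x)+\frac{h_i}2\|x\|^2+\frac12\sum_j\Big(\frac1{\theta\rho_j}-1\Big)\frac{\|m_j\|^2}{\pi_j}.
\end{equation}
The first term is half the energy of the flow that carries every $m_j$ to the baton.

\begin{lem}\label{lem:energy}
Let $z^+$ result from the update \eqref{eq:admm} by agent $i$, and put $v=\theta\rho_ir_i$. Then
\begin{equation}\label{eq:drift}
\sum_jP_{ij}W(z^+,j)-W(z,i)\le-\frac{\rho_i}{2\pi_i}\|r_i\|^2+(\bar\ell-\ell_i)\Big(\ip xv+\frac12\|v\|^2\Big).
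\end{equation}
\end{lem}
\begin{IEEEproof}
We first move the baton with the state held fixed. A hop from $i$ to $j$ adds $(e_i-e_j)\otimes x$ to the argument of $\sD$. By reversibility, $\sum_jP_{ij}(e_i-e_j)=\sL e_i/\pi_i$. Expanding the quadratic form gives
\[
\sum_jP_{ij}\sD(m-e_j\otimes x)-\sD(m-e_i\otimes x)=\frac2{\pi_i}\ip x{m_i-x}+\|x\|^2\sum_jP_{ij}R_{ij}.
\]
Apply this with the scalar data $m=e_l$, $x=1$, and average over $l$ with weights $\rho_l$. The result is
\[
\sum_jP_{ij}h_j-h_i=\frac{2(1-\rho_i)}{\pi_i}-\sum_jP_{ij}R_{ij}.
\]
The commute times cancel. With $g=\rho_ix-m_i$, we obtain
\begin{equation}\label{eq:hop}
\sum_jP_{ij}W(z,j)-W(z,i)=-\ip xg/\pi_i.
\end{equation}

Next consider the update. It adds $v$ to both $m_i$ and $x$, so $m-e_i\otimes x$ is unchanged and $g$ becomes $g-(1-\rho_i)v$. Put $a=1/(\theta\rho_i)$ and $b=(1+\omega_i)/\theta$, and let $\Delta$ be the left side of \eqref{eq:drift}. By \eqref{eq:W} and by \eqref{eq:hop} at $z^+$,
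\[
\pi_i\Delta=\pi_ih_i\Big(\ip xv+\frac{\|v\|^2}2\Big)+(a-1)\Big(\ip{m_i}v+\frac{\|v\|^2}2\Big)-\ip{x+v}{g-(1-\rho_i)v}.
\]
By \eqref{eq:bal}, $\pi_ih_i=\pi_i(\bar\ell-\ell_i)+b-a\rho_i+2\rho_i-1$. Substituting this and $m_i=\rho_ix-g$ gives the identity
\[
\pi_i\Delta=-\ip{x+av}{g-bv}-\Big(ab-\frac{b+a(1-\rho_i)}2\Big)\|v\|^2+\pi_i(\bar\ell-\ell_i)\Big(\ip xv+\frac{\|v\|^2}2\Big).
\]
Here $x+av=y_i$, and $g-bv\in\rho_i\gamma_iA_i(y_i)$ by \eqref{eq:res}. The first inner product is therefore nonnegative. Finally,
\[
ab-\frac{b+a(1-\rho_i)}2=a\Big(\frac1\theta-\frac12\Big)+\frac{\omega_i}\theta\Big(a-\frac12\Big)\ge\frac a{2\theta},
\]
and $a\|v\|^2/(2\theta)=\rho_i\|r_i\|^2/2$.
\end{IEEEproof}

\subsection{Global convergence of relay ADMM}
\begin{IEEEproof}[Proof of sufficiency in Theorem~\ref{thm:mono}]
Let $\bar\ell$ be the common value of the $\ell_i$. Then \eqref{eq:drift} gives \eqref{eq:V2} for $V=W$. Since $W(\cdot,i)$ is a quadratic form whose coefficients do not depend on $z^\star$, it remains to show that it is positive definite.

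The Cauchy--Schwarz inequality gives $\|b_i\|^2\le\sL_{ii}\sD(b)\le\pi_i\sD(b)$ whenever $\sum_jb_j=0$. Balance gives $\pi_ih_i\ge2\rho_i-1$. Hence the first two terms of \eqref{eq:W} and the term $j=i$ of the sum add up to at least
\[
\frac1{2\pi_i}\Big(2\rho_i\|x\|^2-2\ip x{m_i}+\frac{\|m_i\|^2}{\theta\rho_i}\Big)\ge\frac{\|m_i\|^2}{4\pi_i\rho_i}.
\]
The terms $j\ne i$ have positive coefficients because $\theta\rho_j<1$. Lemma~\ref{lem:conv} applies.
\end{IEEEproof}

Without balance, the term $\ell_i\ip xv$ in \eqref{eq:drift} is of first order in the residual and cannot be absorbed. For convex problems it is nearly the increment of a function built from Moreau envelopes.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:convex}(a)]
Take $\bar\ell=0$. Since $\omega=0$, the numbers $\ell_i$ and $h_i$ depend only on $P$ and $\rho$. The same holds for the constants $c_1,C_1,C_2,C_3$ below. Let
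\[
\mathsf m_j(w)=\min_y\big\{\gamma_jf_j(y)+\tfrac12\|y-w\|^2\big\}.
\]
Then $0\le\mathsf m_j(w)\le\|w\|^2/2$, the gradient of $\mathsf m_j$ is $1$-Lipschitz, and $\nabla\mathsf m_j(2x-z_j)=x-z_j-r_j$. Define
\[
\Psi(z)=\sum_j\ell_j\rho_j\Big(\mathsf m_j(2x-z_j)-\|x\|^2+2\ip x{z_j}-\tfrac12\|z_j\|^2\Big).
\]
Its differential is
\[
d\Psi=\sum_j\ell_j\rho_j\big(\ip x{dz_j}-\ip{r_j}{2\,dx-dz_j}\big).
\]
Moreover, $|\Psi(z)|\le C_1\|z\|^2$ and $\nabla\Psi$ is $C_1$-Lipschitz. The update changes only $z_i$, by $\theta r_i$, so
\[
|\Psi(z^+)-\Psi(z)-\ell_i\ip xv|\le C_2\theta\|r\|^2.
\]
By Lemma~\ref{lem:energy}, the function $V=W+\Psi$ satisfies
\[
\sum_jP_{ij}V(z^+,j)-V(z,i)\le-\frac{\rho_i}{2\pi_i}\|r_i\|^2+C_3\theta\|r\|^2.
\]
The last sum in \eqref{eq:W} gives $V(z,i)\ge(c_1/\theta-C_3)\|z\|^2$ with $c_1>0$, after enlarging $C_3$. The upper bound in \eqref{eq:V1} is clear. Take $\vartheta$ from Lemma~\ref{lem:conv} for $c=\min_i\rho_i/(2\pi_i)$ and $\Lambda=4\sqrt n$. Any $\theta_0\le1$ with $C_3\theta_0\le\vartheta$ and $c_1/\theta_0-C_3\ge c$ has the required property.
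\end{IEEEproof}

\subsection{Global convergence of edge relay}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:edge}]
Fix a zero of $r$, and measure all variables and gradients relative to their values there. For an arc $(j,l)$, let $N_t$ count its traversals in the first $t$ hops, and put
\[
\varphi_{jl}(i)=\frac1{\pi_l}\,\EE\Big[\sum_{t\ge0}1\{i_t=l\}\,2^{-N_t}\,\Big|\,i_0=i\Big].
\]
This counts the future readings of $z_{jl}$, discounted at each overwriting. By irreducibility it is positive and finite. Conditioning on the first hop gives
\[
\varphi_{jl}(i)=\frac{1\{i=l\}}{\pi_l}+(P\varphi_{jl})(i)-\frac12\,1\{i=j\}P_{jl}\varphi_{jl}(l).
\]
Averaging over $\pi$ and substituting back, we obtain
\begin{equation}\label{eq:kac}
P_{jl}\varphi_{jl}(l)=\frac2{\pi_j},\qquad(P\varphi_{jl}-\varphi_{jl})(i)=\frac{1\{i=j\}-1\{i=l\}}{\pi_i}.
\end{equation}
The function
\[
V(z,i)=\sum_{(j,l)}w_{jl}\varphi_{jl}(i)\|z_{jl}\|^2+\sum_j\frac{2\|y_j\|^2}{\alpha_j\pi_j}
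\]
satisfies \eqref{eq:V1}. Let $\Delta$ be its expected increment when $i$ holds the baton. If the next holder is $l$, then \eqref{eq:edge2} changes $\|z_{il}\|^2$ by $\frac12(\|o_l\|^2-\|z_{il}\|^2)-\frac14\|o_l-z_{il}\|^2$. By \eqref{eq:kac}, the terms $\|z_{il}\|^2$ cancel and
\[
\pi_i\Delta=\sum_{l\in\mathcal N_i}w_{il}\Big(\|o_l\|^2-\|z_{li}\|^2-\frac12\|o_l-z_{il}\|^2\Big)+\frac2{\alpha_i}\big(\|\hat y_i\|^2-\|y_i\|^2\big).
\]
We have $\|o_l\|^2-\|z_{li}\|^2=4\ip{\hat y_i}{\hat y_i-z_{li}}$. Cocoercivity of $\nabla f_i$ and Young's inequality give $\ip{\nabla f_i(y_i)}{\hat y_i}\ge-\frac{L_i}4\|\hat y_i-y_i\|^2$. Monotonicity of $C_i$ in \eqref{eq:edge1} then yields
\[
4\sum_lw_{il}\ip{\hat y_i}{\hat y_i-z_{li}}\le\frac2{\alpha_i}\big(\|y_i\|^2-\|\hat y_i\|^2\big)-\Big(\frac2{\alpha_i}-L_i\Big)\|\hat y_i-y_i\|^2.
\]
Hence $\pi_i\Delta\le-\frac12\sum_lw_{il}\|o_l-z_{il}\|^2-(2/\alpha_i-L_i)\|\hat y_i-y_i\|^2$. This gives \eqref{eq:V2}, and Lemma~\ref{lem:conv} applies.
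\end{IEEEproof}

\section{Divergence analysis}\label{sec:div}
\subsection{Instability of a slow mode}
Our examples are linear recursions $z^{k+1}=\Phi_{s_k}z^k$ on $\CC^N$, driven by a finite irreducible chain $(s_k)$ with reversed matrix $\Pt$. The top Lyapunov exponent, computed under the stationary law, is
\[
\chi=\lim_{k\to\infty}\frac1k\EE\log\|\Phi_{s_{k-1}}\cdots\Phi_{s_0}\|.
\]
We use three standard facts.
\begin{itemize}
\item By Oseledets' theorem \cite{Oseledets}, almost surely all vectors outside a proper subspace grow at rate $\chi$. By Fubini's theorem, and because every state has positive stationary probability, $\chi>0$ implies divergence as in Definition~\ref{def:conv}.
\item Passing to an invariant subspace or a quotient cannot increase $\chi$.
\item If the matrices are holomorphic in a parameter on a domain, then $\chi$ is subharmonic in that parameter or identically $-\infty$ \cite{Herman}. Indeed, along $k=2^j$ the limit above is a decreasing limit of subharmonic functions.
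\end{itemize}

Suppose that every $\Phi_s$ is the identity on a subspace $\sK\neq\{0\}$. Call the family \emph{stable modulo $\sK$} if, for some norm on $\CC^N/\sK$ and some $k$, the product of the first $k$ induced maps has mean squared norm below one from every initial state. This property survives small perturbations that still fix $\sK$ pointwise.

A perturbation $\Phi_s+\varepsilon B_s$ causes a slow drift along $\sK$. We call a linear map $M:\sK\to\sK$ its \emph{drift matrix} if there are linear maps $\Xi_s:\sK\to\CC^N$ with
\begin{equation}\label{eq:cell}
\Xi_s+M=\Phi_s(\Pt\Xi)_s+B_s|_{\sK}\quad\text{for all }s,\qquad\text{where }(\Pt\Xi)_s=\sum_{s'}\Pt_{ss'}\Xi_{s'}.
\end{equation}

\begin{lem}\label{lem:inst}
Let $(\Phi_s)$ be stable modulo $\sK$, and let $\Omega\subset\CC$ be a domain containing $[0,t_0]$, $t_0>0$. Let $\Phi_s(\varepsilon,t)=\Phi_s+\varepsilon B_s(t)+\mathcal O(\varepsilon^2)$ be holomorphic in $t$, with an error that is locally uniform in $t$, and let $\chi(\varepsilon,t)$ be its exponent. Suppose that $B(t)$ has a drift matrix $M(t)$, and that $M(t)$ has an eigenvalue $\sigma(t)$ of largest real part which is holomorphic on $\Omega$. If
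\[
\sigma(0)=0,\qquad\re\sigma(t_0)>0,\qquad\chi(\varepsilon,0)\ge0\ \text{ for all small }\varepsilon>0,
\]
then for every small $\varepsilon>0$ there is a real $t\in(0,t_0]$ with $\chi(\varepsilon,t)>0$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:inst}.
\end{IEEEproof}

For a weighted averaging process, the drift is given by hitting times. Let $\widetilde H_{ij}$ be the expected time for the reversed walk to reach $j$ from $i$, with $\widetilde H_{ii}=0$.
\begin{lem}\label{lem:avg}
Let $\Phi_iu=u+\tilde\theta_i\big(\sum_j\tilde\rho_ju_j-u_i\big)e_i$ on $\CC^n$, where $\tilde\theta_i\ne0$ and $\sum_j\tilde\rho_j=1$. Let $\sK=\CC\one$.
\begin{enumerate}
\item[(a)] If all $\tilde\rho_j>0$ and all $\tilde\theta_i\in(0,1]$, the family is stable modulo $\sK$ under every finite-state rule.
\item[(b)] For the walk $P$ and complex parameters, put
\[
\tau_i=\sum_j\tilde\rho_j\widetilde H_{ij}+\frac{\tilde\rho_i-1+1/\tilde\theta_i}{\pi_i},\qquad\tau=\sum_i\tilde\rho_i\tau_i.
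\]
If $\tau\ne0$ and $B_i\one=\tilde\theta_iF_ie_i$, then $M=\tau^{-1}\sum_i\tilde\rho_iF_i$ is a drift matrix. For parameters as in (a), $\tau>0$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
(a) The matrices are stochastic, so they do not increase the seminorm $\max_{j,l}|u_j-u_l|$. By induction, the weighted average always has a positive coefficient on the initial value of $u_1$, and so does every coordinate that has been updated. Once all agents have been active, the product has a positive column and strictly contracts the seminorm. From every state, this happens within a fixed time with positive probability.

(b) Put $c_j=F_j-M\tau_j$, so that $\sum_j\tilde\rho_jc_j=0$. Let $\Xi_i$ have coordinates $\Xi_i(j)=c_j-M\widetilde H_{ij}$. The one-step equation for hitting times and the mean return time $1/\pi_i$ give
\[
(\Pt\Xi)_i(j)=\Xi_i(j)+M-M\,1\{j=i\}/\pi_i.
\]
Thus \eqref{eq:cell} holds in the coordinates $j\ne i$. In coordinate $i$ it reads
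\[
\frac M{\pi_i}=\tilde\theta_i\Big(F_i-c_i-M\sum_j\tilde\rho_j\widetilde H_{ij}+M\frac{1-\tilde\rho_i}{\pi_i}\Big),
\]
which is the definition of $c_i$. For parameters as in (a), every $\tau_i$ is positive.
\end{IEEEproof}

\subsection{Necessity of reversibility}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:convex}(b)]
The real matrix $\diag(\pi)(I-\Pt)$ is not symmetric. Hence there is $\xi\in\CC^n$ for which $\xi^*\diag(\pi)(I-\Pt)\xi$ is not real. Put
\[
d=\xi-\Pt\xi,\qquad b_i=(\Pt\xi)_i+\frac{d_i}{\theta\rho_i},\qquad\mu=\sum_i\pi_i\bar b_id_i.
\]
Since $b_i-\xi_i$ is a real multiple of $d_i$, the number $\mu$ is not real.

On $\CC^2$, for $\varepsilon>0$ and real $t$, define
\[
f_i(y',y'')=\begin{cases}\varepsilon|y'|^2/(2\gamma_i)&\text{if }y''=\varepsilon tb_iy',\\+\infty&\text{otherwise.}\end{cases}
\]
These functions are strongly convex and are all minimized at $0$. Primes denote the two complex components of any vector. Put $\kappa_i=1+\omega_i$, and introduce
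\[
u_i=z_i'+\varepsilon t\bar b_iz_i'',\qquad X=x'',\qquad\phi=\sum_j\rho_j\bar b_jz_j''.
\]
The vector $b$ is not constant, because $\mu\ne0=\sum_i\pi_id_i$. So $z\mapsto(u,X,\phi)$ is onto $\CC^{n+2}$. Solving \eqref{eq:res} gives
\[
x'=\sum_j\rho_ju_j-\varepsilon t\phi,\qquad
y_i'=\frac{(\kappa_i+1)(x'+\varepsilon t\bar b_iX)-u_i}{\kappa_i+\varepsilon+\kappa_i\varepsilon^2t^2|b_i|^2},\qquad
r_i''=\varepsilon tb_iy_i'-X.
\]
An update by agent $i$ changes the new variables by
\[
\Delta u_i=\theta(y_i'-x'+\varepsilon t\bar b_ir_i''),\qquad\Delta X=\theta\rho_ir_i'',\qquad\Delta\phi=\theta\rho_i\bar b_ir_i''.
\]
This is a quotient of relay ADMM, so it suffices to make its exponent positive. For small $\varepsilon$, the formulas extend holomorphically to $t$ in any bounded domain.

At $\varepsilon=0$, the vector $u$ follows the process of Lemma~\ref{lem:avg} with $\tilde\rho=\rho$ and $\tilde\theta_i=\theta/\kappa_i$. Separately, $X\mapsto(1-\theta\rho_i)X$ and $\phi\mapsto\phi-\theta\rho_i\bar b_iX$. The family is therefore stable modulo $\sK=\{(p\one,0,\phi):p,\phi\in\CC\}$. On $\sK$, the coefficients of $\varepsilon$ in the three increments are
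\[
-\tilde\theta_i(p+t\phi),\qquad\theta\rho_ib_i\,tp,\qquad\theta\rho_i|b_i|^2\,tp.
\]
We solve \eqref{eq:cell} in each part.
\begin{itemize}
\item In the $u$-part, Lemma~\ref{lem:avg} gives the drift $-(p+t\phi)/\tau$ with $\tau>0$.
\item In the $X$-part, the corrector $tp\,\xi$ gives drift zero, because $\xi_i=(1-\theta\rho_i)(\Pt\xi)_i+\theta\rho_ib_i$.
\item In the $\phi$-part, the equation becomes $((I-\Pt)\Xi^\phi)_i+M^\phi=tp\,\bar b_id_i$. It is solvable when $M^\phi$ is the $\pi$-average $t\mu p$ of the right side.
\end{itemize}
In the coordinates $(p,\phi)$ we obtain
\[
M(t)=\begin{pmatrix}-1/\tau&-t/\tau\\t\mu&0\end{pmatrix},\qquad\sigma(t)=\frac{-1+\sqrt{1-4\tau\mu t^2}}{2\tau},
\]
with the principal square root. Since $\mu\notin\RR$, the radicand avoids $(-\infty,0]$ for real $t$. Hence, near the real axis, $\sigma$ is holomorphic and is the eigenvalue of largest real part. Also $\sigma(0)=0$, and $\re\sigma(t_0)>0$ for large $t_0$ because $\re\sqrt{-\mu}>0$. For $t=0$ the vector $(0,0,1)$ is fixed by every update, so $\chi(\varepsilon,0)\ge0$. Lemma~\ref{lem:inst} gives a real $t$ with $\chi>0$.
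\end{IEEEproof}

\subsection{Necessity of balance}
\begin{IEEEproof}[Proof of necessity in Theorem~\ref{thm:mono}]
By Theorem~\ref{thm:convex}(b) we may assume that $P$ is reversible, so that $\widetilde H_{ij}+\widetilde H_{ji}=R_{ij}$. If $\ell$ is not constant, there are arbitrarily small $c\in\RR^n$ with $\sum_i\rho_ic_i=0$ and $\sum_i\rho_ic_i\ell_i\ne0$. On $\CC$, let $\gamma_iA_i$ be multiplication by $a_i=\ii c_i+\varepsilon t\zeta$, where $\re\zeta>0$. For $t>0$ these operators are strongly monotone, and
\[
r_i=\frac{(1-a_i)x-z_i}{1+\omega_i+a_i}.
\]
In the variables $u_i=z_i/(1-\ii c_i)$, the iteration is a perturbation of the process of Lemma~\ref{lem:avg}, with
\[
\tilde\rho_i=\rho_i(1-\ii c_i),\qquad\tilde\theta_i=\frac\theta{1+\omega_i+\ii c_i},\qquad F_i=-\frac{t\zeta}{1-\ii c_i}.
\]
For small $c$, the unperturbed family is stable modulo $\CC\one$. Moreover,
\[
\tau=\frac12\sum_{i,j}\tilde\rho_i\tilde\rho_jR_{ij}+\sum_i\frac{\tilde\rho_i}{\pi_i}\Big(\tilde\rho_i-1+\frac{1+\omega_i+\ii c_i}\theta\Big),\qquad\im\tau=-\sum_i\rho_ic_i\ell_i\ne0.
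\]
The drift is $\sigma(t)=-t\zeta/\tau$. Since $\tau$ is not real, we can choose $\zeta$ with $\re\zeta>0>\re(\zeta/\tau)$. For $t=0$ the vector $\one$ is fixed. Lemma~\ref{lem:inst} with $t_0=1$ gives divergence.
\end{IEEEproof}

\begin{rmk}
In both examples the baton is unbounded as well. Indeed, $0\in A_i(0)$ and firm nonexpansiveness of the resolvent give $\|z_i^+\|\le\|z_i\|+3\|x\|$. A bounded baton would thus allow only linear growth of $z^k$.
\end{rmk}

\section{Privacy analysis}\label{sec:priv}
Edge relay is compatible with the decaying noise schedule of \cite{Wang}. Suppose that the data of agent $i$ enter only through $f_i$, and that $\|\nabla f_i\|\le G$ for every dataset. At its $j$-th activation, the agent replaces $\hat y_i$ by $\hat y_i+\mathcal N(0,\varsigma^2\varrho^{1-j}I)$, where $\varrho>1$. It uses this noisy value both in its memory and in the baton. We measure privacy by zero-concentrated differential privacy (zCDP) \cite{BS}.
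\begin{cor}
Under the conditions of Theorem~\ref{thm:edge}, the noisy iteration converges. If it is stopped before any agent exceeds $\Theta$ activations, its transcript is $\frac{2G^2\alpha_i^2}{\varsigma^2}\cdot\frac{\varrho^\Theta-1}{\varrho-1}$-zCDP for the data of agent $i$.
\end{cor}
\begin{IEEEproof}
Condition on the walk, which does not depend on the data. All states and batons are functions of the noisy outputs. Given the earlier outputs, $\hat y_i$ has sensitivity at most $2G\alpha_i$ by \eqref{eq:edge1}, and the outputs of other agents do not depend on the data of $i$. A Gaussian mechanism with sensitivity $D$ and variance $s^2$ is $D^2/(2s^2)$-zCDP, and these parameters add under adaptive composition \cite{BS}. This gives the budget.

A noisy step is the exact step plus a vector $e$, which has mean zero given the past and the next holder. Let $V+\eta U$ be the function of Appendix~\ref{app:conv}. Since $V$ is quadratic, the noise adds $\mathcal O(\EE_k\|e\|^2)$ to its mean. Since $r$ is Lipschitz, it adds $\mathcal O(\|r(z^k)\|\|e\|+\|e\|^2)$ to $U$. By Young's inequality, \eqref{eq:super} holds with $\vartheta/2$ in place of $\vartheta$ and an extra term $\mathcal O(\EE_k\|e\|^2)$. These terms are summable along every walk. By the Robbins--Siegmund theorem \cite{RS}, $V+\eta U$ converges and $\sum_k\|r(z^k)\|^2<\infty$ almost surely. The proof of Lemma~\ref{lem:conv}(i) then applies.
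\end{IEEEproof}
As in \cite{Wang}, the budget grows without bound in $\Theta$, so the privacy guarantee concerns finite runs.

\section{Conclusion}\label{sec:end}
We have determined when three splitting iterations converge under relay communication with constant parameters. The general block-coordinate principle requires independence. Consensus ADMM requires reversibility for convex problems, and also balance for monotone inclusions. Edge relay requires neither, and its stepsizes are purely local. Two questions remain: the largest admissible $\theta_0$ for a given graph, and whether a method that updates at every hop can match Theorem~\ref{thm:edge} while storing a bounded number of vectors per agent.

\appendices
\section{Proof of Lemma~\ref{lem:conv}}\label{app:conv}
We use a Poisson equation, as in stochastic approximation \cite{BMP}, to control the residuals of the inactive agents. Choose a matrix $\Gamma$ with $(P-I)\Gamma=I-\one\pi\tr$, and put $U(z,i)=\sum_j\Gamma_{ij}\|r_j(z)\|^2$. A step by agent $i$ changes the numbers $\|r_j\|^2$ by at most $(2\Lambda+\Lambda^2)\|r_i\|\|r\|$ in total. By Young's inequality, there is $C_0$, depending only on $\Lambda$ and $P$, such that
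\[
\EE_kU(z^{k+1},i_{k+1})-U(z^k,i_k)\le C_0\|r_{i_k}\|^2-\tfrac12\pi_{\min}\|r\|^2,\qquad|U(z,i)|\le C_0\dist^2(z,\sZ).
\]
Put $\eta=c/(2C_0)$, $\vartheta=\eta\pi_{\min}/4$ and $\widehat V_k=(V+\eta U)(z^k,i_k)$. Then
\begin{equation}\label{eq:super}
\tfrac c2\|z^k-z^\star\|^2\le\widehat V_k\le(C+c)\|z^k-z^\star\|^2,\qquad\EE_k\widehat V_{k+1}\le\widehat V_k-\vartheta\|r(z^k)\|^2.
\end{equation}
Summation proves (ii).

Almost surely, $r(z^k)\to0$ and the nonnegative supermartingale $\widehat V_k$ converges for every $z^\star$ in a countable dense subset of $\sZ$. So $(z^k)$ is bounded and has a cluster point $z^\infty\in\sZ$. For $z^\star$ in the dense subset,
\[
\tfrac c2\limsup_k\|z^k-z^\star\|^2\le\lim_k\widehat V_k\le(C+c)\|z^\infty-z^\star\|^2.
\]
Letting $z^\star\to z^\infty$ proves (i).

For (iii), let $\underline V_k$ be the infimum of $\widehat V_k$ over the dense subset. It satisfies \eqref{eq:super} with $\dist(z^k,\sZ)$ in place of $\|z^k-z^\star\|$. Fix a time $k_0$, an open ball $\mathcal B$ with rational center and radius, and a large integer $J$ such that $\dist(\cdot,\sZ)\le J\|r\|$ on $\mathcal B$. With $\delta=\vartheta/((C+c)J^2)<1$, the process
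\[
(1-\delta)^{-k}\,\underline V_k\,1\{z^j\in\mathcal B\text{ for }k_0\le j<k\},\qquad k\ge k_0,
\]
is a nonnegative supermartingale. Almost surely it is bounded for each of the countably many triples $(k_0,\mathcal B,J)$. If $r$ is metrically subregular at $z^\infty$, then for some triple the indicator always equals one. In that case $\|z^{k+1}-z^k\|\le\Lambda\dist(z^k,\sZ)$ decays geometrically, which proves (iii).\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:inst}}\label{app:inst}
\emph{Step 1: an upper bound for complex $t$.} On tuples $Y=(Y_s)$ of $N\times N$ matrices, define
\[
(\sT Y)_s=\Phi_s(\varepsilon,t)\,(\Pt Y)_s\,\Phi_s(\varepsilon,t)^*,\qquad\sT=\sT_0+\varepsilon\sT_1+\mathcal O(\varepsilon^2).
\]
If $\Pi_k$ is the product of the matrices at times $k,\dots,1$, then $(\sT^kY)_s=\EE[\Pi_kY_{s_0}\Pi_k^*\mid s_k=s]$. By Jensen's inequality, $2\chi$ is at most the logarithm of the spectral radius of $\sT$. This radius is an eigenvalue, because $\sT$ preserves the cone of positive semidefinite tuples \cite[Ch.~1]{BP}.

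At $\varepsilon=0$, the matrices are block upper triangular with respect to $\sK\oplus\sK^\perp$, with the identity as first block. By stability and the Markov property, the lower block of $\Pi_k$ decays geometrically in $L^2$. Summing this decay shows that $\Pi_k$ is bounded in $L^2$. So $\sT_0$ is power bounded, and its eigenvalue $1$ is semisimple. If $\sT_0Y=Y$, then letting $k\to\infty$ in $Y=\sT_0^kY$ shows that every $Y_s$ is supported on the $\sK\times\sK$ block. Then $Y=\Pt Y$, so $Y_s$ does not depend on $s$. Conversely, all such tuples are fixed.

For a fixed tuple $Y$, put $Y'_s=\Xi_sY+Y\Xi_s^*$. Since $\Phi_sY=Y=Y\Phi_s^*$, equation \eqref{eq:cell} gives
\[
\sT_1Y+(\sT_0-I)Y'=MY+YM^*.
\]
The spectral projection of $\sT_0$ at $1$ annihilates the range of $\sT_0-I$. The first-order reduction of $\sT$ to the eigenspace is therefore $Y\mapsto MY+YM^*$. Its eigenvalues are $\sigma_j+\bar\sigma_l$, where the $\sigma_j$ are the eigenvalues of $M$. By the perturbation theory of a semisimple eigenvalue \cite[Sec.~II.2.3]{Kato}, the eigenvalues of $\sT$ near $1$ are $1+\varepsilon(\sigma_j+\bar\sigma_l)+o(\varepsilon)$. The spectral radius tends to $1$, so it is one of them. Thus
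\begin{equation}\label{eq:upper}
\chi(\varepsilon,t)\le\varepsilon\re\sigma(t)+o(\varepsilon).
\end{equation}
The error is locally uniform in $t$, since $\sT_0$ does not depend on $t$ and spectra are uniformly continuous on bounded sets of matrices.

\emph{Step 2: a lower bound for real $t$.} Choose a segment $\mathcal I=[t_1,t_0]$, $0<t_1<t_0$, on which $\re\sigma\ge c>0$. Choose an open rectangle $\Omega'\supset[0,t_0]$ with closure in $\Omega$. The function $\psi=\chi(\varepsilon,\cdot)/\varepsilon-\re\sigma$ is subharmonic and satisfies $\psi(0)\ge0$. By \eqref{eq:upper}, $\psi\le\delta_\varepsilon$ on $\Omega'$, where $\delta_\varepsilon\to0$.

Suppose that $\chi(\varepsilon,\cdot)\le0$ on $\mathcal I$, so that $\psi\le-c$ there. Let $\varpi>0$ be the harmonic measure of $\mathcal I$ in $\Omega'\setminus\mathcal I$, seen from $0$. The two-constants theorem \cite[Sec.~4.3]{Ransford} gives $\psi(0)\le-c\varpi+\delta_\varepsilon(1-\varpi)$. This is negative for small $\varepsilon$, a contradiction.\hfill$\blacksquare$

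\section{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}
Let $p(f)$ be the stationary mean of a function $f$ of the hidden state, and let $\pi_a>0$ be the frequency of agent $a$. Let $\mathcal F_0$ be the space of mean-zero functions, and let $Z$ be the inverse of $I-\Pt$ on $\mathcal F_0$. Define
\begin{gather*}
(Q_af)(s)=1\{\iota(s)=a\}(\Pt f)(s),\qquad\nu_a(f)=p(Q_af)/\pi_a,\\
u_a=Q_a\one/\pi_a-\one,\qquad X_af=\theta_aZQ_a\big(f-\nu_a(f)\one\big).
\end{gather*}
Then $u_a\in\mathcal F_0$, $\sum_a\pi_au_a=0$ and $\sum_a\pi_a\nu_a=p$.

\emph{Step 1: a witness of dependence.} We claim that for some $m\ge0$ and agents $a,a_1,\dots,a_m,b$,
\begin{equation}\label{eq:wit}
\nu_a(X_{a_1}\cdots X_{a_m}Zu_b)\ne0.
\end{equation}
Suppose not, and let $\sW\subset\mathcal F_0$ be the span of all $X_{a_1}\cdots X_{a_m}Zu_b$. Every $\nu_a$ vanishes on $\sW$, so $X_a=\theta_aZQ_a$ there, and $ZQ_a\sW\subset\sW$. Summing over $a$ and using $Z\Pt=Z-I$ gives $Z\sW\subset\sW$. Since $Z$ is invertible and the dimension is finite, $Z\sW=\sW$. Consequently $Q_a\sW\subset\sW$ and $u_b\in\sW$. It follows that $p(Q_{a_1}\cdots Q_{a_m}u_b)=0$, that is,
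\[
p(Q_{a_1}\cdots Q_{a_m}Q_b\one)=\pi_b\,p(Q_{a_1}\cdots Q_{a_m}\one).
\]
The left side is the probability of the word $a_1,\dots,a_m,b$, read backward in time. By induction the rule is independent, a contradiction.

\emph{Step 2: the drift.} Work in $\CC^{n+m}$. Assign coordinate $j\le n$ to agent $j$, and coordinate $n+j$ to agent $a_j$. When $\theta,\pi,Q,\nu,u,X$ carry a coordinate as index, they refer to its agent. Let $v$ equal $n^{-1/2}$ on the first $n$ coordinates and $0$ on the rest. Let $\mathfrak S$ be the complex vector space of matrices $S$ with $Sv=0$ and $v\tr S=0$.

For $S\in\mathfrak S$, consider the following linear system for $\eta\in\mathcal F_0^{\,n+m}$, and the numbers it defines:
\[
\eta_j+X_j(S\eta)_j=v_jZu_j,\qquad\tau_j=\frac{v_j}{\theta_j\pi_j}+\nu_j\big((S\eta)_j\big),\qquad\tau(S)=\sum_jv_j\tau_j.
\]
The system is invertible at $S=0$, so $\tau$ is a rational function on $\mathfrak S$.

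Suppose that the system is invertible at $S$, that $\tau(S)\ne0$, and that $S$ has range $v^\perp$. Let $\Phi_s=I-\theta_{\iota(s)}E_{\iota(s)}S$, $\sK=\CC v$ and $B_sv=\theta_{\iota(s)}E_{\iota(s)}v$. We show that $M=1/\tau(S)$ is a drift matrix. The vector $(v_j-M\tau_j)_j$ is orthogonal to $v$, so it equals $Sc$ for some $c$. Put $\Xi_j=M\eta_j+c_j\one$, a function of the hidden state. Then
\[
\theta_jQ_j\big(v_j\one-(S\Xi)_j\big)=M\theta_jQ_j\big(\tau_j\one-(S\eta)_j\big)=Mv_j\one+(I-\Pt)\Xi_j,
\]
where the last step uses the equation for $\eta_j$. This is coordinate $j$ of \eqref{eq:cell}.

\emph{Step 3: $\tau$ is not constant.} By the Neumann series, the term of degree $m+1$ in the Taylor expansion of $\tau$ at $0$ is
\[
(-1)^m\sum_{j_0,\dots,j_{m+1}}v_{j_0}S_{j_0j_1}\cdots S_{j_mj_{m+1}}v_{j_{m+1}}\;\nu_{j_0}\big(X_{j_1}\cdots X_{j_m}Zu_{j_{m+1}}\big).
\]
Regard $\pi$ as a vector on the first $n$ coordinates, and take
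\[
S=(e_a-\pi)e_{n+1}\tr+\sum_{j=1}^{m-1}e_{n+j}e_{n+j+1}\tr+e_{n+m}(e_b-\pi)\tr,
\]
or $S=(e_a-\pi)(e_b-\pi)\tr$ if $m=0$. This matrix lies in $\mathfrak S$, and only paths with $j_l=n+l$ for $1\le l\le m$ contribute. Since $\sum_j\pi_ju_j=0$ and $\sum_j\pi_j\nu_j$ vanishes on $\mathcal F_0$, the term equals $(-1)^m/n$ times \eqref{eq:wit}. So $\tau$ is not constant.

\emph{Step 4: the contraction.} By the open mapping theorem, there are matrices $S\in\mathfrak S$ arbitrarily close to $S_0=I-vv\tr$ at which the system for $\eta$ is invertible and $\tau(S)\notin\RR$. For $S_0$, the first $n$ coordinates follow the process of Lemma~\ref{lem:avg}(a), and each other coordinate is multiplied by $1-\theta_j$ when activated. Hence the family is stable modulo $\CC v$ for $S_0$ and for nearby $S$. For nearby $S$, the map $I-S$ also fixes $v$ and maps $v^\perp$ into itself with norm below one. Thus $\|I-S\|=1$, and $S$ has range $v^\perp$.

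Fix such an $S$, choose $\zeta$ with $\re\zeta>0>\re(\zeta/\tau(S))$, and put $T=(1-\varepsilon t\zeta)(I-S)$. By Step 2, iteration \eqref{eq:bc} has drift $\sigma(t)=-t\zeta/\tau(S)$. For $t=0$ it fixes $v$. For small $\varepsilon$, Lemma~\ref{lem:inst} gives $t\in(0,1]$ with $\chi>0$, while $\|T\|=|1-\varepsilon t\zeta|<1$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:recal}}\label{app:recal}
We use two results on products of i.i.d.\ invertible real matrices $g$.
\begin{itemize}
\item \cite{Furstenberg}: Suppose that $\det g=1$ and $\EE\log\|g\|<\infty$. If the closed group generated by the support is noncompact and preserves no finite union of proper nonzero subspaces, then the top exponent is positive.
\item \cite{FK}: Suppose that a sequence of laws converges weakly, that $\log^+\|g\|+\log^+\|g^{-1}\|$ is uniformly integrable, and that the support of the limit has no common proper nonzero invariant subspace. Then the top exponents converge to that of the limit.
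\end{itemize}

\emph{Step 1: the instance.} Take two nonadjacent hubs $a$ and $b$. Attach $N^2$ otherwise disjoint triangles to each hub, and add $N$ vertices adjacent to both hubs. Then $n=4N^2+N+2$, and DP-RECAL uses $\beta=1/(2n+2)$. Take no regularizer, $f_i(y)=ty^2/2$, $\alpha_a=1$, and $\alpha_i=t$ for $i\ne a$. These stepsizes are admissible for $0<t<1$. The noiseless update of \cite{Wang} at agent $i$ is the linear map $\Phi_i$ given by
\begin{align*}
x^+&=x-\textstyle\sum_j\lambda_j-\beta(x-y_i),\\
y_i^+&=y_i-\alpha_i\big(ty_i-\lambda_i-\beta(x-y_i)\big),\\
\lambda_i^+&=\lambda_i+\beta(x^+-y_i^+).
\end{align*}
Let $\chi(t)$ be its exponent. We first show that $\chi(0)>0$ for large $N$.

\emph{Step 2: a scaling limit.} For $t=0$, the subspace $\{y_i=0\text{ for }i\ne a\}$ is invariant. Put $h=\sqrt\beta$. On this subspace the vector $w=(x,\sum_j\lambda_j/h,\,y_a,\,\lambda_a/h)$ evolves autonomously. It is multiplied by $I+hF_1+\mathcal O(h^2)$ at hub $a$, and by $I+hF_0+\mathcal O(h^2)$ elsewhere, where
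\[
F_1w=(-w_2,\;w_1-w_3,\;w_4,\;w_1-w_3),\qquad F_0w=(-w_2,\;w_1,\;0,\;0).
\]
Start at $a$ and cut the walk into cycles, each lasting until the first return to $a$ after a visit to $b$. The products over the cycles are i.i.d.

Call the part of the walk between consecutive hub visits a trip. A trip changes hub with probability $1/(4N+2)$. With probability $1-\mathcal O(1/N)$ it enters a triangle, where it spends a geometric number of steps with mean $2$. Since $h\sim1/(\sqrt8N)$, the numbers of trips made from $a$ and from $b$ in one cycle, multiplied by $h$, converge in law to independent exponential variables $T_a,T_b$ of mean $\sqrt2$.

By the law of large numbers, the product over $\lfloor\delta/h\rfloor$ consecutive trips from $a$ is $I+\delta(F_1+2F_0)+\mathcal O(\delta^2)$, up to an error that tends to zero in probability. For trips from $b$ the same holds with $3F_0$. Letting $N\to\infty$ and then $\delta\to0$ shows that the cycle matrix converges in law to
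\[
g=e^{3T_bF_0}\,e^{T_a(F_1+2F_0)}.
\]
The logarithms of the norms of the cycle matrix and of its inverse are at most a constant times $h$ times the cycle length. This quantity has a bounded second moment, which gives uniform integrability.

\emph{Step 3: positivity.} Both $F_0$ and $F_1$ have trace zero, so $\det g=1$. The closed group generated by the support of $g$ is generated by two one-parameter groups. It is therefore connected, and its Lie algebra contains $F_0$ and $F_1$. It is noncompact, because $F_1$ maps $(0,-1,0,1)$ to $(1,0,1,0)$ and the latter to $0$.

A connected group that permutes finitely many subspaces fixes each of them. So consider a subspace invariant under $F_0$ and $F_1$. If it contains a vector with $(w_1,w_2)\ne0$, then applying $F_0$ and $F_0^2$ shows that it contains $e_1$ and $e_2$. It then contains $e_4=F_1e_1-e_2$ and $e_3=F_1e_4$. Otherwise $w_1=w_2=0$ throughout the subspace, and $F_1(0,0,w_3,w_4)=(0,-w_3,w_4,-w_3)$ forces first $w_3=0$ and then $w_4=0$. The two cited results now give a positive exponent per cycle for large $N$. The mean cycle length is finite, so $\chi(0)>0$.

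Fix such an $N$. The function $\chi$ is subharmonic in $t\in\CC$, and a segment is not thin at its endpoint \cite[Sec.~3.8]{Ransford}. This means that $\limsup_{t\downarrow0}\chi(t)=\chi(0)$. Hence $\chi(t)>0$ for some $t\in(0,1)$.

\emph{Step 4: initialization and noise.} Let $\mathcal U_i$ be the linear space of initial states whose noiseless iterates are almost surely bounded when the walk starts at $i$. Then $\Phi_i\mathcal U_i\subset\mathcal U_j$ for every neighbor $j$ of $i$. Suppose that every $\mathcal U_i$ contains $\{\lambda=0\}$.

Applying $\Phi_i$ to $x=1$, $y=0$, $\lambda=0$ produces the single nonzero multiplier $\lambda_i=\beta(1-\beta-\alpha_i\beta)$. So the unit vector of $\lambda_i$ lies in $\mathcal U_j$ for each neighbor $j$ of $i$. Since $\Phi_i$ changes only $x,y_i,\lambda_i$, it follows that $\mathcal U_i\subset\mathcal U_j$. By connectivity all these spaces coincide, and they contain every unit vector. This contradicts $\chi(t)>0$.

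Thus some initialization with $\lambda=0$ gives unbounded iterates with positive probability. The privacy noise enters additively. The runs from this initialization and from zero, driven by the same walk and noise, differ by the noiseless run. At least one of them is therefore unbounded with positive probability.\hfill$\blacksquare$

\end{document}
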